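# Computing the Most Probable String by Counting Suffixes

Claude

*Autonomous unpublished manuscript*

**Abstract**

De la Higuera and Oncina showed that a probabilistic finite automaton cannot give a high probability to a very long string, and deduced that its most probable string can be computed in time polynomial in the inverse of that string's probability. We obtain both results from one pigeonhole argument on suffixes, which also improves their bounds. In a λ-free automaton with $n$ states over an alphabet Σ, a string of probability $p>0$ has length less than $n/p$. A most probable string, of probability $p_{\text{opt}}>0$, can be found with $O(|\Sigma|\,n^3/p_{\text{opt}})$ arithmetic operations. The earlier algorithm is at least quadratic in $1/p_{\text{opt}}$ in the worst case.

## 1 Introduction

When a probabilistic finite automaton (PFA) describes the possible transcriptions of an utterance, or the possible translations of a sentence, one wants to extract its most probable string, or *consensus string*. The Viterbi algorithm does not do this: it finds the best path, whereas a string collects its probability from all the paths that spell it.

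The problem is $\mathcal{NP}$-hard [Casacuberta and de la Higuera, 2000, Lyngsø and Pedersen, 2002]. Gorman and Allauzen [2022] solve it on acyclic automata by combining A\* search with determinization, at a cost that is exponential in the worst case. Another approach is to let the running time depend on the probability of the answer. De la Higuera and Oncina [2011, 2013a] followed it for strings of bounded length, and then removed the need for a given bound [de la Higuera and Oncina, 2013b]. They proved that, for a λ-free PFA with $n$ states:

- a string of probability $p>0$ has length at most $(n+1)^2/p$;
- a consensus string, of probability $p_{\text{opt}}$, can be computed with at most $|\Sigma|(n+1)^2/p_{\text{opt}}^2$ insertions into a priority queue.

Their proof of the length bound groups the paths by most visited state, removes cycles, and needs a lemma for the case where different paths are shortened to the same one. The algorithm then explores prefixes in the order given by a potential function. Its cost is the product of two separate estimates: the length bound, and a bound on the number of pairwise incomparable prefixes.

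The shortest earlier route to the length bound that we know comes from Markov chains. Norris, Peres and Zhai [2014, Proposition 1.1 and Lemma 2.1] show that an $n$-state chain first hits a given state at time $t$ with probability at most $n/t$. They split the trajectory at each intermediate time, sum the resulting inequalities and exchange the sums. Erasing the letters of a PFA and adding a halting state turns this into the bound $(n+1)/(|w|+1)$ on the probability of a string $w$. A length bound linear in $n$ therefore already follows from their work, and our proof of it is a pigeonhole form of their idea of restarting from an intermediate state. But their lemma only replaces the first of the two estimates. The potential, the queue and the second estimate remain, as does the factor $1/p_{\text{opt}}^2$.

What is new here, to our knowledge, is that a single count bounds the whole search, provided strings are built from right to left. Section 3 shows that the strings of probability at least $p$ have at most $n/p$ suffixes *between them*. The length bound is the special case of one string. Section 4 computes the consensus string by listing such suffixes, with no length test, no potential and no priority queue. Neither section relies on an earlier result. Section 5, which is not needed for the proof, gives two examples concerning the tightness of the bounds.

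## 2 Definitions and notations

### 2.1 Strings and automata

Let Σ be a finite non-empty alphabet and $\Sigma^\star$ the set of strings over it. We write λ for the empty string and $|w|$ for the length of $w$. If $w=uv$, then $v$ is a *suffix* of $w$. A string $w$ has $|w|+1$ distinct suffixes.

**Definition 1.** *A λ-free* PFA *$\mathcal A=\langle\Sigma,Q,S,F,\delta\rangle$ consists of a set $Q$ of $n$ states, initial and final weights $S,F:Q\to[0,1]$, and transition weights $\delta:Q\times\Sigma\times Q\to[0,1]$, such that*

$$\sum_{r\in Q}S(r)=1\qquad\text{and}\qquad F(q)+\sum_{a\in\Sigma,\ r\in Q}\delta(q,a,r)=1\quad\text{for all } q\in Q.\tag{1}$$

We write $Pr_q(w)$ for the probability that the automaton, started in state $q$, emits exactly $w$ and halts. These numbers, and the probability $Pr_{\mathcal A}(w)$ of the string, are given by the usual Backward recursion: $Pr_q(\lambda)=F(q)$ and

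$$Pr_q(aw)=\sum_{r\in Q}\delta(q,a,r)\,Pr_r(w),\qquad Pr_{\mathcal A}(w)=\sum_{r\in Q}S(r)\,Pr_r(w).\tag{2}$$

Unfolding (2) gives the familiar sum over paths.

**Property 1.** *For every state $q$, $\ \sum_{w\in\Sigma^\star}Pr_q(w)\le1$.*

This says only that a run outputs at most one string. Formally, let $T_k(q)=\sum_{|w|<k}Pr_q(w)$. Then $T_0(q)=0$ and $T_{k+1}(q)=F(q)+\sum_{a,r}\delta(q,a,r)T_k(r)$, so $T_k(q)\le 1$ by (1) and induction.

### 2.2 The problem

**Name:** Consensus string (CS)
**Instance:** A λ-free PFA $\mathcal A$ in which some string has positive probability
**Question:** Find a string $x$ maximizing $Pr_{\mathcal A}(x)$.

The condition on $\mathcal A$ holds whenever $\mathcal A$ defines a distribution over $\Sigma^\star$. The maximum exists because the probabilities have a finite sum. We denote it by $p_{\text{opt}}$; it is not part of the input. As in [de la Higuera and Oncina, 2013b], arithmetic operations, including comparisons, have unit cost.

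## 3 Probable strings have few suffixes

What can be said of a suffix of a probable string? It need not be probable for $\mathcal A$, but it must be probable from some state. This suggests the following set.

**Definition 2.** *For $0<p\le1$, let*

$$V_p=\{w\in\Sigma^\star:\ Pr_q(w)\ge p\ \text{ for some } q\in Q\}.$$

**Proposition 1.** *Let $\mathcal A$ be a λ-free* PFA *with $n$ states, and let $0<p\le 1$. Then:*

*(a) $|V_p|\le n\lfloor 1/p\rfloor$;*

*(b) if $Pr_{\mathcal A}(w)\ge p$, then $w\in V_p$;*

*(c) if $a\in\Sigma$ and $aw\in V_p$, then $w\in V_p$.*

**Corollary 1.** *If $Pr_{\mathcal A}(w)\ge p>0$, then $|w|+1\le n\lfloor 1/p\rfloor$. In particular, $|w|<n/p<(n+1)^2/p$.*

*Proof of the proposition.* By Property 1, each of the $n$ states contributes at most $\lfloor1/p\rfloor$ strings to $V_p$. This is (a).

In both sums of (2), the coefficients of the numbers $Pr_r(w)$ are non-negative and add up to at most 1. Hence neither sum exceeds $\max_r Pr_r(w)$. If one of them is at least $p$, so is this maximum, which gives (b) and (c). □

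*Proof of the corollary.* By (b) and (c), all $|w|+1$ suffixes of $w$ lie in $V_p$. Apply (a). □

## 4 Finding the consensus string

By Proposition 1, the set $V_p$ is small, contains every string of probability at least $p$, and can be grown from λ by adding letters on the left. Algorithm 1 lists it. Since $p_{\text{opt}}$ is unknown, we use the standard device of halving the threshold until the search succeeds.

```
Data: a PFA A
Result: a consensus string
1  for p = 1, 1/2, 1/4, ... do
2      L = [λ];
3      foreach w in L, including those appended meanwhile, do
4          foreach a ∈ Σ do
5              if max_q Pr_q(aw) ≥ p then append aw to L;
6      x = an element of L maximizing Pr_A;
7      if Pr_A(x) ≥ p then return x;
```
Algorithm 1: Searching by suffixes

Each string $w$ of the list is stored with its vector $(Pr_q(w))_{q\in Q}$. The string $aw$ is represented by the letter $a$ and a pointer to $w$.

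**Theorem 1.** *Let $\mathcal A$ be a λ-free* PFA *with $n$ states and $p_{\text{opt}}>0$. Algorithm 1 returns a consensus string of $\mathcal A$. It makes fewer than $4n/p_{\text{opt}}$ list insertions in all, and runs in time $O(|\Sigma|\,n^3/p_{\text{opt}})$ with unit-cost arithmetic.*

*Proof.* Call one iteration of the outer loop a *round*.

- **Fact 1.** *The round with threshold $p$ lists $V_p\cup\{\lambda\}$, with at most $n/p$ insertions.* Line 5 appends only elements of $V_p$. By (c) and induction on length, every element of $V_p$ is listed, and only once, since $aw$ is produced only from $w$. Again by (c), $V_p$ either contains λ or is empty. So the list has $\max(|V_p|,1)$ elements, which is at most $n/p$ by (a).

- **Fact 2.** *The algorithm stops at the first threshold $p^*\le p_{\text{opt}}$, with a correct answer.* If $p>p_{\text{opt}}$, the test of line 7 fails. If $p\le p_{\text{opt}}$, the list contains a consensus string by (b), so $x$ is one and the test succeeds.

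Since $p^*>p_{\text{opt}}/2$, the total number of insertions is at most

$$n\left(1+2+4+\dots+\frac1{p^*}\right)<\frac{2n}{p^*}<\frac{4n}{p_{\text{opt}}}.$$

For each listed string $w$, equation (2) gives $Pr_{\mathcal A}(w)$ and the vectors of the $|\Sigma|$ strings $aw$ in time $O(|\Sigma|n^2)$. □

Corollary 1 and Theorem 1 give both results recalled in the introduction, under the same hypotheses. Even if we count every string tested in line 5, inserted or not, the total is below

$$\frac{4n|\Sigma|}{p_{\text{opt}}}\le\frac{|\Sigma|(n+1)^2}{p_{\text{opt}}},$$

which is the earlier bound on insertions multiplied by $p_{\text{opt}}$.

The time also remains polynomial when bit operations are counted. Suppose the weights are rational, with common denominator $D$. The list is closed under taking suffixes, so every tested string $w$ has length less than $2n/p_{\text{opt}}$. The probabilities computed for $w$ are multiples of $D^{-(|w|+2)}$ in $[0,1]$, and so can be written with $O(n\log(2D)/p_{\text{opt}})$ bits.

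## 5 Two examples

In both examples, the weights that are not mentioned are zero.

### 5.1 How tight is the length bound?

We adapt the cycle that Norris, Peres and Zhai [2014, Claim 2.1] attribute to Kozma and Zeitouni. Fix an integer $m\ge1$ and take states $q_1,\dots,q_n$, with

- $S(q_1)=1$;
- $\delta(q_i,a,q_{i+1})=1$ for $i<n$;
- $\delta(q_n,a,q_1)=1-1/m$ and $F(q_n)=1/m$.

Let $w=a^{mn-1}$. For $m=1$ this string has probability 1, and the first inequality of Corollary 1 is an equality. For $m\ge2$ its probability is

$$p=\frac1m\left(1-\frac1m\right)^{m-1}>\frac1{em},$$

so $|w|+1=mn>n/(ep)$. Thus, for every $n$, the corollary is within a factor $e$ of the truth for arbitrarily small values of $p$.

### 5.2 Could the prefix search be as fast?

The algorithm of de la Higuera and Oncina [2013b] gives each prefix $w$ the potential

$$\mathcal{PP}(w)=\min\left(Pr_{\mathcal A}(w\Sigma^\star),\ \frac{(n+1)^2}{|w|}\right),$$

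where $Pr_{\mathcal A}(w\Sigma^\star)$ is the total probability of the strings beginning with $w$. Starting from λ, it repeatedly removes a prefix of highest potential from the queue. It then inserts those one-letter extensions whose potential exceeds the best probability found so far. It stops when no prefix in the queue has a potential above that value.

The best probability found never exceeds $p_{\text{opt}}$, and the potential never increases when a prefix is extended. By induction on length, every $w$ with $\mathcal{PP}(w)>p_{\text{opt}}$ is therefore inserted before the algorithm stops.

On the basis of experiments, its authors suggested that $2/p_{\text{opt}}$ might bound the number of insertions. This fails for general PFA.

**Proposition 2.** *For every $n\ge2$ there is a λ-free* PFA *over $\{a,b\}$, with $n$ states and $p_{\text{opt}}=2^{-n}$, on which the prefix search makes at least $n^2/(2p_{\text{opt}}^2)$ insertions.*

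*Proof.* Let $p=2^{-n}$ and $\varepsilon=p/(4n^2)$. For each $c\in\{a,b\}$, set

- $S(q_1)=1$, $F(q_1)=p$ and $\delta(q_1,c,q_2)=(1-p)/2$;
- $\delta(q_i,c,q_{i+1})=1/2$ for $1<i<n$;
- $\delta(q_n,a,q_n)=1-\varepsilon$ and $F(q_n)=\varepsilon$.

The empty string has probability $p$. The other strings of positive probability have the form $ua^j$ with $u\in\{a,b\}^{n-1}$, and each has probability at most $2p\varepsilon<p$. Hence $p_{\text{opt}}=p$.

Now let $0\le j<n^2/p$. Then $|ua^j|<(n+1)^2/p$ and $(1-\varepsilon)^j\ge1-j\varepsilon>3/4$, so that

$$Pr_{\mathcal A}(ua^j\Sigma^\star)=2p(1-p)(1-\varepsilon)^j>2p\cdot\frac34\cdot\frac34>p.$$

Both terms of $\mathcal{PP}(ua^j)$ thus exceed $p$. There are $2^{n-1}\cdot n^2/p=n^2/(2p^2)$ such strings, and all are inserted. □

## 6 Conclusion

A weighted average is at most its largest term, and a state can give probability at least $p$ to at most $1/p$ strings. These two facts suffice both to bound the length of probable strings and to compute the consensus string of a λ-free PFA, with a number of arithmetic operations linear in $1/p_{\text{opt}}$.

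The problem remains $\mathcal{NP}$-hard, and $p_{\text{opt}}$ may be exponentially small. Our comparison with the prefix search concerns the worst case only. We have run no experiments, and which direction of search is faster on automata from speech or translation remains to be measured.
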